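# The least bias for the noise covariance operator in functional linear regression with functional outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the worst-case bias of an estimator of the noise covariance can be in functional linear regression. The law of the covariate $X$ is unknown, the slope has Hilbert–Schmidt norm at most $R$, and the noise is any centered square integrable variable independent of $X$. When $\mathbb E\|X\|^2\le\tau$, the least bias from $n$ observations is exactly $\tau R^2/(2n^2)$ for the trace, and exactly $\tau R^2n^{-1}\tan(\pi/4n)$ for the operator in nuclear norm. When $\tau$ only bounds the variance of $X$ beyond its first $k\le n/224$ principal components, the order is still $\tau R^2/n^2$, and it is $\tau R^2/n^3$ for Gaussian covariates. These orders are reached without knowing $k$, $\tau$ or $R$. On the same classes, the estimators of Crambes, Hilgert and Manrique have bias at least $\tau R^2/(24n)$ for every deterministic truncation level. Optimality refers to the bias alone.

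*Keywords:* functional linear regression, noise covariance operator, minimax bias, Chebyshev polynomials

## 1. Introduction

Let $(X_i,Y_i)_{i=1,\dots,n}$ be independent copies of a pair of random elements of $H=\mathbb L^2([0,1])$ satisfying
$$Y=SX+\varepsilon .\tag{1}$$
The operator $S$ is Hilbert–Schmidt. The variables $X$ and $\varepsilon$ are independent, centered and square integrable, with unknown covariance operators $\Gamma$ and $\Gamma_\varepsilon$. Our aim is to find the least bias with which $\Gamma_\varepsilon$ and $\sigma_\varepsilon^2=\operatorname{tr}\Gamma_\varepsilon$ can be estimated.

Crambes, Hilgert and Manrique [1] proposed a plug-in estimator based on principal components, together with a bias-corrected version. They proved that both biases tend to zero in nuclear norm. They noted that the correction leaves a bias, in contrast with multivariate regression, and that their bounds do not show it to be an improvement. We prove that some bias is unavoidable and that this correction does not improve on the order $1/n$ over the classes below. We also construct estimators that gain a factor $n$, or $n^2$ for Gaussian covariates, and prove that no estimator gains more.

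The closest earlier results concern scalar responses in finite dimension. Dicker [2] gave an unbiased estimator for Gaussian covariates with known $\Gamma$. For unknown $\Gamma$, Kong and Valiant [3] combined product statistics with polynomial approximation, which gives a bias $O(\|\Gamma\|_\infty\|S\|^2/d^2)$ at degree $d$. Our upper bounds start from their statistic. What we add to it is the replacement of $\|\Gamma\|_\infty$ by a tail sum of eigenvalues, without knowledge of the eigenvalues or eigenfunctions. The lower bounds in [3] and in Verzelen and Gassiat [4] concern the estimation error, and those of Derumigny and Schmidt-Hieber [5] concern the variance at a given bias. Ours concern the bias itself and apply to every integrable estimator.

Section 2 describes the estimators, and Section 3 states the bounds. Section 4 treats polynomially decaying eigenvalues and the estimators of [1]. All proofs are in Section 5.

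## 2. Construction of the estimators

### 2.1. Preliminaries

We write $f\otimes g=\langle g,\cdot\rangle f$, and $S'$ for the adjoint of $S$. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|_\infty$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{\mathcal N}$. The letters $c,C$ denote positive absolute constants.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$, with eigenfunctions $v_j$. Let $\Pi_k$ be the projection on the span of $v_1,\dots,v_k$, and put $\tau_k=\sum_{j>k}\lambda_j$. For $k\ge0$ and $\tau,R>0$, we denote by $\mathcal P(k,\tau,R)$ the class of all models (1) with
$$\tau_k\le\tau,\qquad\|S\|_{HS}\le R,$$
and by $\mathcal G(k,\tau,R)$ the subclass in which $X$ is Gaussian. The eigenvalues need not be distinct or positive.

An estimator $\Phi$ on a class $\mathcal C$ is a measurable, possibly randomized, function of the sample that is integrable under each model of $\mathcal C$. Its values are real numbers or nuclear operators. The least biases are
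$$\mathcal B_n(\mathcal C)=\inf_\Phi\sup_{\mathcal C}\|\mathbb E\Phi-\Gamma_\varepsilon\|_{\mathcal N},\qquad
\mathcal B_n^{\rm tr}(\mathcal C)=\inf_\Phi\sup_{\mathcal C}|\mathbb E\Phi-\sigma_\varepsilon^2|.$$
Taking traces shows that $\mathcal B_n^{\rm tr}\le\mathcal B_n$.

### 2.2. A polynomial statistic

Let $p(x)=\sum_{j=1}^da_jx^j$ with $a_1=1$. Given covariates $Z_i$ in a Hilbert space and two lists of responses $A_i,B_i\in H$, define
$$U(p)=A_1\otimes B_1+\sum_{j=2}^da_j\langle Z_1,Z_2\rangle\cdots\langle Z_{j-1},Z_j\rangle\,A_1\otimes B_j.\tag{2}$$
This is an operator version of the statistic in [3]. With $T_d$ the Chebyshev polynomial, put
$$p_{d,L}(x)=\frac{L}{2d^2}\bigl(1-T_d(1-2x/L)\bigr)\quad(L>0),\qquad p_{d,0}(x)=x.$$
Then $p_{d,L}(0)=0$, $p_{d,L}'(0)=1$, and $0\le p_{d,L}\le L/d^2$ on $[0,L]$.

### 2.3. An estimator for arbitrary covariates

Let $m=\lfloor n/7\rfloor$. Take disjoint sub-samples, numbered 1 to 4, of sizes $2m,2m,2m,m$. For $a=1,2$ and $x\in H$, let $\gamma^{[a]}(x)$ be the least norm minimizer of $\|x-\sum_l\gamma_lX^{[a]}_l\|$ over the Euclidean unit ball of $\mathbb R^{2m}$. Let $r^{[a]}(x)=x-\sum_l\gamma_l^{[a]}(x)X_l^{[a]}$ be the residual. For each $(X_i,Y_i)$ in the third sub-sample, put
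$$Z_i=\bigl(r^{[1]}(X_i),r^{[2]}(X_i)\bigr)\in H^2,$$
$$A_i=Y_i-\sum_l\gamma^{[1]}_l(X_i)Y_l^{[1]},\qquad B_i=Y_i-\sum_l\gamma^{[2]}_l(X_i)Y_l^{[2]}.$$
The use of two independent fits follows [1, Section 3.2]; see also [6].

Rank the $2m$ values $\|Z_i\|^2$, breaking ties by independent uniform variables, and let $\rho$ be the $(m+1)$th smallest. Retain the $m$ triples of lowest rank, in their original order, and use them in (2).

Finally, let $\mu$ be the smallest eigenvalue of the Gram matrix $(\langle X_i^{[4]},X_j^{[4]}\rangle)$. Let $w$ be an associated unit eigenvector, and put $W=\sum_iw_iY_i^{[4]}$. The estimator is
$$\tilde\Gamma_{\varepsilon,n}=\begin{cases}U(p_{m,\rho})&\text{if }\rho/m^2\le\mu,\\ W\otimes W&\text{otherwise.}\end{cases}$$

### 2.4. An estimator for Gaussian covariates

Let now $m=\lfloor n/4\rfloor$, and let $P$ be the projection on the span of the first $m$ covariates. Use $3m$ further observations. As a function of their projections $PX_i$, choose a $3m\times2m$ matrix $(w_{ij})$ with orthonormal columns such that $\sum_iw_{ij}PX_i=0$ for all $j$. Put
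$$Z_j=\sum_iw_{ij}X_i,\qquad A_j=B_j=\sum_iw_{ij}Y_i,\qquad L=\frac8m\Bigl\|\sum_{j=m+1}^{2m}Z_j\otimes Z_j\Bigr\|_\infty .$$
With $d=\lceil m/4\rceil$, the estimator is $\bar\Gamma_{\varepsilon,n}=U(p_{d,L})$.

## 3. The least bias for $\Gamma_\varepsilon$ and its trace

### 3.1. Arbitrary covariates

When the total variance of $X$ is bounded, both least biases can be computed exactly.

**Theorem 3.1.** *For every $n\ge1$,*
$$\mathcal B_n^{\rm tr}\bigl(\mathcal P(0,\tau,R)\bigr)=\frac{\tau R^2}{2n^2},\qquad
\mathcal B_n\bigl(\mathcal P(0,\tau,R)\bigr)=\frac{\tau R^2}{n}\tan\frac{\pi}{4n}.$$

The ratio of the second quantity to the first tends to $\pi/2$. The proof of the second formula uses the infinite dimension of the output space.

The next result removes the leading eigenvalues from the bound. It needs only second moments.

**Theorem 3.2.** *Let $n\ge7$. In every model (1), for all $0\le k\le n/224$,*
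$$\|\mathbb E\tilde\Gamma_{\varepsilon,n}-\Gamma_\varepsilon\|_{\mathcal N}\le C\,\|S\|_{HS}^2\,\frac{\tau_k}{n^2}.$$

Since $\mathcal P(0,\tau,R)\subset\mathcal P(k,\tau,R)$, the two theorems give the following.

**Corollary 3.1.** *For $n\ge7$ and $k\le n/224$, both least biases on $\mathcal P(k,\tau,R)$ lie between $\tau R^2/(2n^2)$ and $C\tau R^2/n^2$.*

### 3.2. Gaussian covariates

**Theorem 3.3.** *Let $n\ge32$. In every model (1) with Gaussian $X$, for all $0\le k\le n/16$,*
$$\|\mathbb E\bar\Gamma_{\varepsilon,n}-\Gamma_\varepsilon\|_{\mathcal N}\le C\,\|S\|_{HS}^2\,\frac{\tau_k}{n^3}.$$

The matching lower bound needs only $n+1$ dimensions.

**Theorem 3.4.** *Let $n\ge2$ and $\lambda>0$. Let $\mathcal C$ consist of the models with Gaussian $X$ and $\varepsilon$ in which $X$ lies in a given subspace of dimension $n+1$, $Y$ lies on a given line, $\|\Gamma\|_\infty\le\lambda$ and $\|S\|_{HS}\le R$. Then*
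$$\mathcal B_n^{\rm tr}(\mathcal C)\ge\frac{\lambda R^2}{800(n+1)^2}.$$

The choice $\lambda=\tau/(n+1)$ yields the next corollary.

**Corollary 3.2.** *For $n\ge32$ and $k\le n/16$, both least biases on $\mathcal G(k,\tau,R)$ lie between $c\tau R^2/n^3$ and $C\tau R^2/n^3$.*

### 3.3. Comments on the bounds

All our lower bounds use slopes of rank at most one. The results therefore remain true under the constraint $\|S\|_{\mathcal N}\le R$, which corresponds to assumption (A.1) of [1].

The obstruction comes from not knowing $\Gamma$. If it were known, we could form $\Gamma_K^+=\sum_{j\le K}\lambda_j^{-1}v_j\otimes v_j$ whenever $\lambda_K>0$. The statistic $Y_1\otimes Y_1-\langle\Gamma_K^+X_1,X_2\rangle Y_1\otimes Y_2$ has bias $S\Gamma(I-\Pi_K)S'$, which can be made arbitrarily small.

Our estimators are designed to locate the limit of bias removal. They need not be positive, and we claim no variance bound. For arbitrary covariates, a polynomial gain over $1/n$ in fact forces very large fluctuations.

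**Proposition 3.1.** *Let $n\ge2$ and $\Lambda\ge1$. Consider the models in $\mathcal P(0,\tau,R)$ with $\|X\|^2=\tau$ almost surely and $\sigma_\varepsilon^2\le\tau R^2$. On this class, every estimator $\Phi$ of $\sigma_\varepsilon^2$ has worst-case bias at least $\tau R^2/(2n^2+2)$. If $\mathbb E|\Phi-\sigma^2_\varepsilon|\le\Lambda\tau R^2$ throughout the class, the worst-case bias is at least $c\tau R^2/(n\log(n\Lambda))$.*

## 4. Examples

### 4.1. Polynomial decay

Take $k=\lfloor n/16\rfloor$ in Theorem 3.3 and $\lambda=\ell(n+1)^{-\alpha}$ in Theorem 3.4.

**Corollary 4.1.** *Let $\alpha>1$, $\ell>0$ and $n\ge32$. On the class of models with Gaussian $X$, $\lambda_j\le\ell j^{-\alpha}$ for all $j$ and $\|S\|_{HS}\le R$, both least biases are of order $\ell R^2n^{-\alpha-2}$, with constants depending only on $\alpha$. The estimator $\bar\Gamma_{\varepsilon,n}$ attains this order.*

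For the Brownian covariate simulated in [1], the bias of $\bar\Gamma_{\varepsilon,n}$ is thus $O(n^{-4})$ for every Hilbert–Schmidt $S$. If Gaussianity is dropped from the class in Corollary 4.1, our results place the least bias between the orders $n^{-\alpha-2}$ and $n^{-\alpha-1}$. We do not determine it for that class.

### 4.2. The plug-in and corrected estimators

**Proposition 4.1.** *Let $n$ be a multiple of 3. Let $X$ be Gaussian with $\Gamma=\lambda\Pi_{2n}$, and let $S=R\,v_1\otimes v_1$. For every deterministic truncation level at which they are defined, the traces of the estimators (6) and (12) of [1] have bias at least $\lambda R^2/12$.*

Taking $\lambda=\tau/(2n)$ or $\lambda=\ell(2n)^{-\alpha}$ gives the following orders.

| Class | Estimators of [1], at best | Least bias |
|---|---|---|
| $\mathcal P(k,\tau,R)$, $k\le n/224$ | $\tau R^2n^{-1}$ | $\tau R^2n^{-2}$ |
| $\mathcal G(k,\tau,R)$, $k\le n/16$ | $\tau R^2n^{-1}$ | $\tau R^2n^{-3}$ |
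| Gaussian $X$, $\lambda_j\le\ell j^{-\alpha}$ | $\ell R^2n^{-\alpha}$ | $\ell R^2n^{-\alpha-2}$ |

## 5. Proofs

### 5.1. Proof of Theorem 3.1

Two lemmas are needed first.

**Lemma 5.1.** *Let $Z_1,\dots,Z_d$ be i.i.d. and square integrable, with $\Sigma=\mathbb E[Z_1\otimes Z_1]$. Let $A_i=S_1Z_i+\eta_i$ and $B_i=S_2Z_i+\zeta_i$, with $S_1,S_2$ Hilbert–Schmidt. Suppose that, given $(Z_i)_{i\le d}$, the errors are centered, have bounded second moments, and $\eta_i\otimes\zeta_j$ has mean $\mathbf 1_{i=j}\Gamma_\varepsilon$. Then*
$$\mathbb EU(p)=\Gamma_\varepsilon+S_1p(\Sigma)S_2'.$$
*The bias thus has nuclear norm at most $\|S_1\|_{HS}\|S_2\|_{HS}\|p(\Sigma)\|_\infty$.*

*Proof.* Given the $Z_i$, the expected norm of the $j$th term of (2) is at most a constant times $|a_j|\prod_{i\le j}(1+\|Z_i\|^2)$. Hence $U(p)$ is integrable. The conditional mean of this term is
$$a_jS_1(Z_1\otimes Z_1)\cdots(Z_j\otimes Z_j)S_2'+\mathbf 1_{j=1}\Gamma_\varepsilon .$$
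Independence gives the result. $\square$

We use Markov's inequality: a real polynomial $f$ of degree at most $n$ satisfies $|f'(0)|\le2n^2\max_{[0,1]}|f|$. We also need a classical variant in the style of Schur [7]. Put $\kappa=n\cot(\pi/4n)$, $\omega=\cos(\pi/2n)$ and
$$q(x)=-T_n\bigl(\omega-(1+\omega)x\bigr).$$
Then $q(0)=0$, $q'(0)=\kappa$ and $|q|\le1$ on $[0,1]$.

**Lemma 5.2.** *If $f$ has degree at most $n$ and $f(0)=0$, then $|f'(0)|\le\kappa\max_{[0,1]}|f|$.*

*Proof.* There are points $0<x_1<\dots<x_n=1$ with $q(x_j)=(-1)^{j-1}$. Lagrange interpolation of $f(x)/x$ gives $f'(0)=\sum_ju_jf(x_j)$, where $u_j=x_j^{-1}\prod_{i\ne j}x_i/(x_i-x_j)$ has sign $(-1)^{j-1}$. The case $f=q$ shows that $\sum_j|u_j|=\kappa$. $\square$

By rescaling $X$ and $Y$, we may assume $\tau=R=1$.

*Upper bounds.* Apply Lemma 5.1 with $Z_i=X_i$ and $A_i=B_i=Y_i$. The spectrum of $\Gamma$ lies in $[0,1]$, so $U(q/\kappa)$ has bias at most $1/\kappa$. The bias of $\operatorname{tr}U(p_{n,1})$ lies in $[0,n^{-2}]$, and we subtract $1/(2n^2)$ from this statistic.

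*Lower bounds.* We use the fact that an expectation is polynomial along a mixture of sampling laws. This idea goes back to Halmos [8]; see Paninski [9] for its use in bias bounds. Here it is combined with a noise that can imitate a rare signal.

Let $\Phi$ be an estimator of $\Gamma_\varepsilon$ with worst-case bias $b<\infty$. By averaging over permutations, we may take it symmetric in the observations. Fix an orthonormal sequence $(e_j)$ and integers $N>n$ and $D\ge1$. For $t\in[0,\infty)^D$, take the noise
$$\varepsilon=\sum_{l=1}^D\xi_l(t_l)e_l,\qquad\text{with covariance }\Gamma_t=\sum_{l=1}^Dt_l\,e_l\otimes e_l .$$
Here the $\xi_l$ are independent continuous-time symmetric random walks started at 0, with steps $\pm1$ at rate one. Take $X=se_J$, where $s$ is a uniform sign and the independent label $J$ has a law $\pi$ on $\{1,\dots,N\}$.

Fix $S$ with $\|S\|_{HS}\le1$. Let $\psi(\mathbf j)$ be the conditional mean of $\Phi-\Gamma_t$ given that the labels are $\mathbf j=(j_1,\dots,j_n)$. This function is symmetric and does not depend on $\pi$. The bias is $\Psi(\pi)=\int\psi\,d\pi^{\otimes n}$. Inclusion–exclusion gives
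$$n!\,\psi(\mathbf j)=\sum_{\emptyset\ne I\subset\{1,\dots,n\}}(-1)^{n-|I|}\,|I|^n\,\Psi\Bigl(\frac1{|I|}\sum_{i\in I}\delta_{j_i}\Bigr).$$
Hence
$$\|\psi(\mathbf j)\|_{\mathcal N}\le Kb,\qquad K=(2n)^n/n!.\tag{3}$$

Let $G(t)$ be the mean of $\Phi$ when $S=0$ and the labels are drawn uniformly without replacement. By (3),
$$\|G(t)-\Gamma_t\|_{\mathcal N}\le Kb.\tag{4}$$

For a label $a$ and $x\in[0,1]$, let $\pi_{a,x}$ give mass $x$ to $a$ and spread the rest evenly over the other labels. Let $F_{l,t}(x)$ be the bias under $\pi_{a,x}$ and $S=\pm e_l\otimes e_a$, averaged uniformly over $a$ and the sign. Thus $\|F_{l,t}(x)\|_{\mathcal N}\le b$.

**Lemma 5.3.** *The function $F_{l,t}$ is a polynomial of degree at most $n$, and*
$$F_{l,t}(0)=G(t)-\Gamma_t+O(1/N),\qquad F_{l,t}'(0)=\partial_lG(t)+O(1/N).$$
*The remainders are in nuclear norm, with constants depending only on $n$ and $b$.*

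*Proof.* Let $G_l(t)$ be defined like $G(t)$, after adding $\pm e_l$ to $Y_1$ with an independent uniform sign. Conditioning on the Poisson numbers of jumps expresses $e^{n\sum_lt_l}G(t)$ as a power series in $t$. It converges absolutely because $\Phi$ is integrable for each $t$. Termwise differentiation and symmetry give
$$\partial_lG=n(G_l-G).$$

Conditioning on the number of labels equal to $a$ gives
$$F_{l,t}(x)=\sum_{r=0}^n\binom nrx^r(1-x)^{n-r}f_r.\tag{5}$$
Here $f_r$ is the average of $\psi$ when the first $r$ labels equal $a$ and the others are independent and uniform outside $a$. In particular $F_{l,t}(0)=f_0$ and $F_{l,t}'(0)=n(f_1-f_0)$.

For $r=0$ or $1$, the labels are distinct with probability at least $1-n^2/(N-1)$. On this event, after averaging over $a$, they form a uniform sample without replacement. If $r=0$, every $Y_i$ equals $\varepsilon_i$. If $r=1$, the only change is that $Y_1=\varepsilon_1\pm s_1e_l$, and the sign $\pm s_1$ is independent of the covariates. By (3),
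$$f_0=G-\Gamma_t+O(1/N),\qquad f_1=G_l-\Gamma_t+O(1/N).\qquad\square$$

The same argument applies to an estimator of $\sigma_\varepsilon^2$, with $D=1$ and the number $t$ in place of $\Gamma_t$. In that case Markov's inequality gives $G'(t)\le2n^2b+O(1/N)$, while (4) gives $G(t)/t\to1$ as $t\to\infty$. Letting $N\to\infty$, we obtain $b\ge1/(2n^2)$.

For the operator, put $g_l(t)=\langle(G(t)-\Gamma_t)e_l,e_l\rangle$. By (4), $\sum_l|g_l(t)|\le Kb$. Apply Lemma 5.2 to $\langle(F_{l,t}(x)-F_{l,t}(0))e_l,e_l\rangle$. With Lemma 5.3, this gives
$$1+\partial_lg_l(t)\le\kappa\bigl(b+|g_l(t)|\bigr)+O(1/N).$$
Average over $l\le D$ and $t\in[0,u]^D$ to get
$$1-\frac{2Kb}{u}\le\kappa\Bigl(b+\frac{Kb}{D}\Bigr)+O(1/N).$$
Letting $u$, $D$ and $N$ tend to infinity yields $b\ge1/\kappa$. $\square$

### 5.2. Proof of Theorem 3.2

The assumption on $k$ implies $k\le m/32$. Say that $x$ is *covered* by a list $(x_j)$ if $\Pi_kx=\sum_j\gamma_j\Pi_kx_j$ for some $\gamma$ with $\|\gamma\|\le1$.

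**Lemma 5.4.** *In any finite list, at most $2k$ elements are not covered by the others. Moreover, for $a=1,2$ and a new independent copy $X$,*
$$\mathbb E\bigl[\|r^{[a]}(X)\|^2\,\mathbf 1\{X\text{ is covered by sub-sample }a\}\bigr]\le4\tau_k .$$

*Proof.* Let $\mathbf H$ be the orthogonal projection on the column space of the matrix $(\langle x_i,v_j\rangle)_{i,\,j\le k}$, and put $h_i=\mathbf H_{ii}$.

Suppose $x_i$ is covered by the others with coefficients $\gamma$. The vector with entry 1 at $i$ and $-\gamma_j$ elsewhere lies in the kernel of $\mathbf H$. Hence $1-h_i\ge1/(1+\|\gamma\|^2)\ge1/2$.

Conversely, suppose $h_i\le1/2$, and put $\gamma_j=\mathbf H_{ij}/(1-h_i)$ for $j\ne i$. Then $\|\gamma\|^2=h_i/(1-h_i)\le1$, and
$$x_i-\sum_{j\ne i}\gamma_jx_j=\frac1{1-h_i}\sum_j(\mathbf I-\mathbf H)_{ij}(I-\Pi_k)x_j.\tag{6}$$
So $x_i$ is covered exactly when $h_i\le1/2$. The first claim follows from $\sum_ih_i\le k$.

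Summed over the covered $i$, the squared norms of (6) are at most $4\sum_j\|(I-\Pi_k)x_j\|^2$. Apply this to sub-sample $a$ with $X$ appended. The minimality of $r^{[a]}(X)$ and exchangeability give the second claim. $\square$

**Lemma 5.5.** *Let $N_a$ count the covariates of the third sub-sample that are not covered by sub-sample $a$. Then $\mathbb P(N_a>m/4)\le3e^{-cm}$.*

*Proof.* Write $X_1,\dots,X_{2m}$ for sub-sample $a$. Let $\pi_l$ be the conditional probability that a new covariate is not covered by $X_1,\dots,X_l$. This sequence is non-increasing. Let $I_l$ indicate that $X_{l+1}$ is not covered by $X_1,\dots,X_l$, and put $J=\sum_{l=m}^{2m-1}I_l$. We have $\mathbb E[I_l\mid X_1,\dots,X_l]=\pi_l$.

Let $\mathcal A_l$ be generated by the empirical measure of $X_1,\dots,X_l$ and by $X_{l+1},\dots,X_{2m}$. These $\sigma$-fields decrease in $l$, and $I_l$ is $\mathcal A_l$-measurable. By Lemma 5.4 and exchangeability, $\mathbb E[I_l\mid\mathcal A_{l+1}]\le2k/(l+1)$.

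Apply the Azuma–Hoeffding inequality to $J$ in backward time and in forward time, and then to the conditionally binomial variable $N_a$. Each of the inequalities
$$J\le2k+\frac m{40},\qquad m\pi_{2m}\le J+\frac m{40},\qquad N_a\le2m\pi_{2m}+\frac m{40}$$
fails with probability at most $e^{-cm}$. Together they give $N_a\le4k+m/8\le m/4$. $\square$

We now prove the theorem. The coefficient of $x^j$ in $p_{m,\rho}$ is a fixed multiple of $\rho^{1-j}$, and the retained $Z_i$ satisfy $\|Z_i\|^2\le\rho$. The scalar weights in (2) are therefore bounded by a constant depending on $m$. Since $\|r^{[a]}(x)\|\le\|x\|$ and $\|\gamma^{[a]}(x)\|\le1$, the $A_i$ and $B_i$ are square integrable. Hence $\tilde\Gamma_{\varepsilon,n}$ is integrable.

Condition on the set of retained indices and on all covariates and tie-breaking variables outside this set. The retained $Z_i$ are then i.i.d., with $\|\Sigma\|_\infty\le\rho$. Take $S_a(z_1,z_2)=Sz_a$. The errors are
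$$\eta_i=\varepsilon_i-\sum_l\gamma_l^{[1]}(X_i)\varepsilon_l^{[1]},\qquad\zeta_i=\varepsilon_i-\sum_l\gamma_l^{[2]}(X_i)\varepsilon_l^{[2]}.$$
They satisfy the assumptions of Lemma 5.1, because the two sums involve independent noises. Thus $U(p_{m,\rho})$ has conditional bias at most $\|S\|^2_{HS}\rho/m^2$. The conditional bias of $W\otimes W$ has norm $\|S\sum_iw_iX_i^{[4]}\|^2\le\|S\|_{HS}^2\mu$. Therefore
$$\|\mathbb E\tilde\Gamma_{\varepsilon,n}-\Gamma_\varepsilon\|_{\mathcal N}\le\|S\|_{HS}^2\,\mathbb E\min(\rho/m^2,\mu).\tag{7}$$

Let $E=\{N_1\le m/4,\ N_2\le m/4\}$. At least $m$ indices satisfy $\|Z_i\|^2\ge\rho$. On $E$, at least $m/2$ of them are covered by both sub-samples. Lemma 5.4 gives
$$\mathbb E[\rho\mathbf 1_E]\le\frac2m\cdot2m\cdot8\tau_k=32\tau_k .$$

There are $m-k$ orthonormal vectors $u\in\mathbb R^m$ with $\sum_iu_i\Pi_kX_i^{[4]}=0$. Summing their Rayleigh quotients gives $(m-k)\mu\le\sum_i\|(I-\Pi_k)X_i^{[4]}\|^2$, so $\mathbb E\mu\le2\tau_k$. Since $\mu$ is independent of $E$, the expectation in (7) is at most $32\tau_k/m^2+12\tau_ke^{-cm}\le C\tau_k/n^2$. $\square$

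### 5.3. Proof of Theorem 3.3

We use two facts about a standard Gaussian matrix $G$ with $m$ columns. First, $\mathbb E\|AG\|_\infty\le\sqrt m\|A\|_\infty+\|A\|_{HS}$ for a fixed matrix $A$ [10, Proposition 10.1]. With the Gaussian Poincaré inequality, this gives
$$\mathbb E\|AG\|_\infty^2\le3m\|A\|_\infty^2+2\|A\|_{HS}^2,\tag{8}$$
which extends to Hilbert–Schmidt $A$ by approximation. Second, if $G$ has $r\ge2$ rows and $m-r\ge4$, its pseudo-inverse satisfies [10, Proposition 10.4]
$$\mathbb P\Bigl(\|G^+\|_\infty\ge\frac{e\sqrt m}{m-r+1}\,u\Bigr)\le u^{-(m-r)},\qquad u\ge1.\tag{9}$$

If $\lambda_{m+1}=0$, then $P$ is almost surely the projection on the range of $\Gamma$. All $Z_j$ vanish, and the estimator is unbiased. Assume from now on that $\lambda_{m+1}>0$.

Given $P$, Gaussian regression writes $X$ as a linear function of $PX$ plus an independent $N(0,\Sigma)$ residual. The weights $w_{ij}$ cancel the first part and are independent of the residuals. So the $Z_j$ are i.i.d. $N(0,\Sigma)$ given $P$. Put $Q=I-P$ and $s=\|\Sigma\|_\infty$. We have $\Sigma\preceq Q\Gamma Q$, because $\langle\Sigma u,u\rangle$ is the least variance of $\langle X,u-f\rangle$ over $f$ in the range of $P$. Also $\Gamma-\Sigma$ is positive with rank at most $m$, so $s\ge\lambda_{m+1}$.

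**Lemma 5.6.** *We have $\mathbb EL\le C\tau_k/m$.*

*Proof.* We follow the analysis of random range approximation in [10]. Let $\mathbf X_1:\mathbb R^m\to H$ have the first $m$ covariates as columns, and let $\mathbf X_2$ be an independent copy. Given $P$, the operator $Q\mathbf X_2$ is distributed as $(Z_{m+1},\dots,Z_{2m})$ plus an independent centered term. By Jensen's inequality,
$$\mathbb EL\le\frac8m\,\mathbb E\|Q\mathbf X_2\|^2_\infty .$$

Put $r=\lfloor m/2\rfloor$ and $\mathbf V_a=(I-\Pi_r)\mathbf X_a$. Let $G_a$ be the $r\times m$ standard Gaussian matrix of the first $r$ normalized scores of $\mathbf X_a$. The four objects $G_1,G_2,\mathbf V_1,\mathbf V_2$ are independent. As $Q\mathbf X_1=0$ and $G_1G_1^+=I$,
$$Q\mathbf X_2=Q(\mathbf X_2-\mathbf X_1G_1^+G_2)=Q(\mathbf V_2-\mathbf V_1G_1^+G_2).$$
By (8) and (9),
$$\mathbb E\|G_1^+\|_\infty^2\le C/m,\qquad\mathbb E\|G_2\|_\infty^2\le4m,\qquad\mathbb E\|\mathbf V_a\|_\infty^2\le3m\lambda_{r+1}+2\tau_r.$$
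Since $k\le m/4$, we have $m\lambda_{r+1}\le4\tau_k$ and $\tau_r\le\tau_k$. The lemma follows. $\square$

Evaluating the quadratic form in $L$ at a leading eigenvector of $\Sigma$ gives $L\ge8s\chi/m$, where $\chi$ is $\chi^2_m$ given $P$. For $j\le d-1<m/4$, we have $\mathbb E\chi^{-j}=\prod_{i=1}^j(m-2i)^{-1}\le(2/m)^j$. Hence
$$\mathbb E[L\mid P]\ge8s,\qquad\mathbb E[(4s/L)^j\mid P]\le1\quad(0\le j\le d-1).\tag{10}$$
Given $P$, the variable $L$ is independent of $Z_1,\dots,Z_d$. Together with (10), $s\ge\lambda_{m+1}$ and $\operatorname{tr}\Sigma\le\operatorname{tr}\Gamma$, this shows that $\bar\Gamma_{\varepsilon,n}$ is integrable.

The columns of $(w_{ij})$ are orthonormal, so Lemma 5.1 applies given $(P,L)$. The inequality $T_d(y)\le(2y)^d$ for $y\ge1$ gives
$$\|p_{d,L}(\Sigma)\|_\infty\le\frac L{d^2}\bigl(1+(4s/L)^d\bigr).$$
By (10), the right side has mean at most $d^{-2}\,\mathbb E(L+4s)\le\frac32d^{-2}\,\mathbb EL$. Lemma 5.6 completes the proof. $\square$

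### 5.4. Proof of Theorem 3.4

We build two priors under which the sample has exactly the same law. They are the Haar laws $\nu_+$ and $\nu_-$ on the orthogonal matrices of determinant $+1$ and $-1$. The indistinguishability of these two laws is also used by Zhou and Suzuki [11], for query lower bounds in Gaussian sampling.

Put $N=n+1$, $a=1/(8\pi)$, $\delta=2a/N$ and $\theta=(4a/N)^{1/2}e_1\in\mathbb R^N$. For an orthogonal matrix $O$, let $M=I+O$ and
$$X=M\xi+\delta\eta+Y\theta,$$
where $\xi,\eta\in\mathbb R^N$ and $Y\in\mathbb R$ are independent and standard Gaussian. Put $\Omega=MM'+\delta^2I$ and $z=\theta'\Omega^{-1}\theta$. Gaussian regression of $Y$ on $X$ gives a model (1) with slope vector $\beta$, where
$$\Gamma=\Omega+\theta\theta',\qquad\beta=\frac{\Omega^{-1}\theta}{1+z},\qquad\sigma_\varepsilon^2=\frac1{1+z}.$$
For every $O$,
$$\|\Gamma\|_\infty\le4+\delta^2+\frac{4a}N<4.1,\qquad\|\beta\|^2\le\frac{z}{\delta^2(1+z)^2}\le\frac1{4\delta^2}=4\pi^2N^2 .$$
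By rescaling, we may take $\lambda=5$ and $R=2\pi N$, so that all these models belong to $\mathcal C$. Since $80\pi^2<800$, it suffices to prove that the worst-case bias is at least $1/4$.

**Lemma 5.7.** *We have $\int\sigma_\varepsilon^2\,d\nu_-\le1/4$ and $\int\sigma_\varepsilon^2\,d\nu_+\ge3/4$.*

*Proof.* An orthogonal matrix $O$ of determinant $-1$ has the eigenvalue $-1$. For $O\sim\nu_-$, choose a unit vector $v$ uniformly in this eigenspace. By invariance under conjugation, $v$ is uniform on the sphere. Put $y=\sqrt N\langle v,e_1\rangle$. Since $\Omega v=\delta^2v$, we have $z\ge\langle\theta,v\rangle^2/\delta^2=y^2/a$. Hence $\sigma^2_\varepsilon\le a/(a+y^2)$.

The matrix $(I-2e_1e_1')O$ has law $\nu_+$. For this matrix, $Mv=2\langle v,e_1\rangle e_1$. Thus $\theta=Mu$ for a vector $u$ with $\|u\|^2=a/y^2$. As $M'\Omega^{-1}M\preceq I$, we get $z\le a/y^2$. Hence $\sigma^2_\varepsilon\ge1-a/(a+y^2)$.

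For $N\ge3$, the density of $y$ is at most $(2\pi)^{-1/2}$. Therefore $\mathbb E[a/(a+y^2)]\le\pi\sqrt a/\sqrt{2\pi}=1/4$. $\square$

Let $\Phi$ be an estimator on $\mathcal C$. We first check that it is integrable under the two mixtures. Multiplying the nonsingular covariance of $(X,Y)$ at $O$ by $1.2$ gives another model in $\mathcal C$. Up to a constant, its density dominates the densities at all matrices close to $O$. By compactness, $\sup_O\mathbb E_O|\Phi|<\infty$.

Now condition on $(\xi_i,\eta_i,Y_i)_{i\le n}$. Since $N>n$, some hyperplane reflection $J$ fixes $\xi_1,\dots,\xi_n$. The map $O\mapsto OJ$ exchanges $\nu_+$ and $\nu_-$ and leaves the sample unchanged. Hence
$$\int\mathbb E_O\Phi\,d\nu_+=\int\mathbb E_O\Phi\,d\nu_-.$$
By Lemma 5.7, the two average biases differ by at least $1/2$. One of them has absolute value at least $1/4$. $\square$

### 5.5. Proof of Proposition 3.1

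Take $\tau=R=1$, and let $b$ be the worst-case bias. Symmetrizing $\Phi$ does not increase its mean absolute error. The scalar version of Lemma 5.3 holds for $0\le t<1$; write $F$ for its polynomial. It gives $|G(t)-t|\le b+O(1/N)$. If $|F'(0)|\le\gamma b$ for all $t$ and $N$, integrating $G'$ over $[0,1)$ and letting $N\to\infty$ yields
$$b\ge1/(\gamma+2).\tag{11}$$
Markov's inequality allows $\gamma=2n^2$, which proves the first claim.

At $x=r/n$, the $r$th binomial weight in (5) is at least $1/(n+1)$. The assumption on the mean absolute error therefore gives $|f_r|\le\Lambda':=(n+1)\Lambda$. Hence $|F(z)|\le\Lambda'e^{2n|z|}$ for complex $z$.

Put $h=\lceil\log_2(\Lambda'(2n^2+2))\rceil$, and suppose $h\le n$. By Cauchy's estimates on $|z|=2h/n$, the Taylor polynomial of degree $7h$ approximates $F$ on $[0,h/n]$ within
$$\Lambda'e^{4h}2^{-7h}\le\Lambda'2^{-h}\le b.$$
Markov's inequality on this interval gives $|F'(0)|\le196nhb$. If $h>n$, the same bound follows from $|F'(0)|\le2n^2b$. Since $h\le C\log(n\Lambda)$, (11) gives the second claim. $\square$

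### 5.6. Proof of Proposition 4.1

Consider the plug-in estimator with $m\le n$ observations and truncation level $k<m$. Let $(\hat\lambda_j,\hat v_j)$ be the eigenelements of the empirical covariance. By [1, Theorem 3.1], its bias is
$$\frac m{m-k}\,S\,\mathbb E\Bigl[\sum_{j=k+1}^m\hat\lambda_j\hat v_j\otimes\hat v_j\Bigr]S'.$$
By rotation invariance, the expectation is a multiple of $\Pi_{2n}$. The smallest singular value of a $2n\times m$ standard Gaussian matrix has mean at least $\sqrt{2n}-\sqrt m$ [12, Theorem II.13]. The trace of the bias is thus at least
$$\frac{R^2m}{2n}\,\mathbb E\hat\lambda_m\ge\frac{\lambda R^2}{2n}\bigl(\sqrt{2n}-\sqrt m\bigr)^2.\tag{12}$$
For $m=n$, this exceeds $\lambda R^2/12$.

The corrected estimator uses $m=n/3$. It subtracts an empirical version of the bias, in which $S$ and $S'$ are estimated on two further independent sub-samples with $2k\le m$ components. By rotation invariance, each estimate of $S$ has mean $(k/n)S$. The correction therefore multiplies the bias by $1-(k/n)^2\ge35/36$. Inequality (12) with $m=n/3$ concludes the proof. $\square$
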